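# Separable Contraction Metrics for Polynomial Monotone Systems: Undecidability and Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction metric is separable if it weights each coordinate of a displacement by a function of the same coordinate of the state. For monotone systems such weights solve linear differential inequalities, and Coogan proposed to find them by sum-of-squares programming. We prove that their existence is undecidable. This holds for weighted $\ell_p$ metrics with any fixed $p\in[1,\infty]$, for polynomial monotone systems on a compact invariant box that are already known to be contractive. One family with a single parameter suffices, either in dimension seven or with cubic vector fields in a larger fixed dimension. Moreover, for each $p$ and each computable function $F$, there is a seven-dimensional family whose $N$th member is described by $O(N)$ bits and has polynomial weights, but none of degree below $F(N)$. In the other direction, for $p=1$ we bound the degree in terms of the rate and the conditioning of any separable metric.

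## 1 Introduction

Monotone systems, whose flows preserve the componentwise order [18], often have stability certificates built from functions of one variable. A stable positive linear system contracts a weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norm [16]. A stable nonlinear monotone system has a max-separable Lyapunov function on suitable compact sets [4].

Coogan [3] obtains separable Lyapunov functions from $\ell_1$ and $\ell_\infty$ metrics in which the $i$th weight depends only on the $i$th state. The conditions are linear in the weights, and [3, Section 8] gives a sum-of-squares (SOS) program that searches for polynomial weights of a chosen degree. For the $\ell_2$ analogue, Manchester and Slotine [12, Problem 3] ask which contractive monotone systems have a separable metric, and they give sufficient conditions. Later work characterizes contraction of monotone systems in constant norms [5] and proves converse theorems in which each weight may depend on the whole state [6].

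One would like to complete the method of [3] with a test for the existence of weights, or with a degree at which the search may stop. In this paper we show that neither is possible, for any $\ell_p$ norm. Given a computer program, we construct a seven-dimensional polynomial monotone system that has separable weights exactly when the program halts. When it halts, the weights (or, in a second construction, their derivatives) must oscillate at least as many times as the number it outputs.

The closest earlier results concern stability itself. Ahmadi and Jungers [1], using [2], exclude computable degree bounds for Lyapunov functions of switched linear systems. Korda [7] and Shevchenko, Liu and Liu [17] prove that stability problems for polynomial vector fields are undecidable. In our families, stability is not in question: all members are monotone and share one contraction metric. For exponentially stable polynomial systems on a ball, the degree of a Lyapunov function is bounded in terms of the decay rate, overshoot and Lipschitz constant [14], and Zhao, Zhao and Gan [19] prove a matching exponential lower bound. Those quantities are uniform over each of our families, yet the degree of the separable weights can escape every computable bound. We know of no earlier hardness result for separable contraction metrics.

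Sections 2 and 3 fix notation and state the problem, and Section 4 states the results. Section 5 encodes computations in mean value inequalities for functions of one variable. Section 6 builds monotone systems from these inequalities, and Section 7 completes the proofs. Section 8 treats the SOS algorithm and proves the upper bound. Sections 9 and 10 discuss the scope of the results.

## 2 Preliminaries

Inequalities between vectors are elementwise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for a coordinate vector and $|\cdot|$ for the Euclidean norm. A *box* is a product of compact intervals of positive length. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

For a continuous function $h$ on an interval, $\operatorname{osc}(h)$ is the supremum, over constants $\rho$, of the number of sign changes of $h-\rho$. We have $\operatorname{osc}(h)\le\nu$ if $h$ is a polynomial or rational function of degree $\nu$, or if $h$ has $\nu$ intervals of monotonicity.

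We use the following standard compactness argument several times.

**Lemma 1.** *Let $\Phi_0,\Phi_1$ be continuous on a compact set. Suppose $\Phi_0\le0$, and $\Phi_1<0$ wherever $\Phi_0=0$. Then $\Phi_0+\epsilon\Phi_1<0$ for all small $\epsilon>0$.*

*Proof.* On the compact set $\{\Phi_1\ge0\}$, the function $\Phi_0$ is at most a negative constant and $\Phi_1$ is bounded. Elsewhere every $\epsilon>0$ works. ∎

A *register machine* has finitely many states and $k$ registers holding nonnegative integers. One state is the halting state. Every other state carries one of two instructions:

- $\mathrm{inc}(i,q')$: add one to register $i$ and go to $q'$.
- $\mathrm{dec}(i,q',q'')$: if register $i$ is positive, subtract one and go to $q'$; otherwise go to $q''$.

A *configuration* is a state together with the register contents. Every partial computable function $F$ on the nonnegative integers is computed by such a machine, with some $k\ge2$ [13]. That is, started in state $q_0$ with contents $(N,0,\dots,0)$, the machine halts exactly when $F(N)$ is defined, and its contents are then $(F(N),0,\dots,0)$.

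## 3 Problem Setup

Consider
$$\dot x=f(x)\tag{1}$$
on a forward invariant box $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, where $f$ is continuously differentiable with Jacobian $J(x)$. The system is monotone exactly when $J(x)$ is Metzler on $\mathcal X$ [18]. We call it *contractive* if some continuously differentiable matrix function $G(x)\succ0$ satisfies $\dot G+GJ+J^TG\prec0$ on $\mathcal X$ [11].

Let $m(x)=(m_1(x_1),\dots,m_n(x_n))^T$, where each $m_i$ is positive and continuously differentiable on $\mathcal X_i$. Write $\dot m_i=m_i'(x_i)f_i(x)$. For $1<p<\infty$, put $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$.

**Definition 1.** Let (1) be monotone. We call $m$ a *$p$-weight* if, for all $x\in\mathcal X$,
$$m^TJ+\dot m^T\le0\qquad(p=1),\tag{2}$$
$$Jm-\dot m\le0\qquad(p=\infty),\tag{3}$$
$$\sum_i\Big(\dot m_i|\delta_i|^p+p\,m_i\,\varphi(\delta_i)(J\delta)_i\Big)\le0\quad\text{for all }\delta\ne0\qquad(1<p<\infty).\tag{4}$$
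The weight is *strict* if the inequality is strict.

These conditions say that $\sum_im_i(x_i)|\delta_i|^p$, or $\max_i|\delta_i|/m_i(x_i)$ when $p=\infty$, does not increase along the variational dynamics $\dot\delta=J\delta$.

Theorem 1 of [3] assumes a $1$-weight for which (2) is strict at the equilibrium, and Theorem 2 of [3] assumes the same for $p=\infty$. Each hypothesis therefore lies between the existence of a strict weight and the existence of a weight. A strict $2$-weight is a sum-separable contraction metric in the sense of [12].

**Definition 2.** A *monotone family* consists of a vector field $f_a(x)$, polynomial in $(x,a)$ with rational coefficients, and a box $\mathcal X\ni0$ with rational vertices. We require, for every $a\in[0,1]$, that $\mathcal X$ is forward invariant, $\dot x=f_a(x)$ is monotone on $\mathcal X$, and $f_a(0)=0$.

We ask which members of a monotone family have a $p$-weight, and how complicated the weight must be.

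## 4 Main Results

The first theorem concerns the two norms of [3].

**Theorem 1.** *Let $F$ be a partial computable function. There is a monotone family in dimension seven with the following properties.*

1. *For each $p\in(1,\infty)$, one constant vector is a strict $p$-weight of $f_a$ for all $a\in[0,1]$.*
2. *If $F(N)$ is undefined, then $f_{2^{-N}}$ has no $1$-weight and no $\infty$-weight.*
3. *If $F(N)$ is defined, then $f_{2^{-N}}$ has a strict polynomial $1$-weight and a strict polynomial $\infty$-weight. Each of its $1$-weights and $\infty$-weights has a component with $\operatorname{osc}(m_i)\ge F(N)$.*

*There is also such a family of degree three in $x$, in a dimension depending on $F$.*

The second theorem covers the remaining norms, including the Riemannian case of [12].

**Theorem 2.** *Let $F$ be a partial computable function. There is a monotone family in dimension seven with the following properties.*

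1. *All $f_a$ are contractive with respect to one diagonal matrix $G(x)$, whose entries are polynomials of degree at most two.*
2. *If $F(N)$ is undefined, then $f_{2^{-N}}$ has no $p$-weight for any $p\in[1,\infty]$.*
3. *If $F(N)$ is defined and $p\in(1,\infty)$, then $f_{2^{-N}}$ has a strict polynomial $p$-weight. Each of its $p$-weights has a component with $\operatorname{osc}(m_i')\ge F(N)$.*

*There is also such a family of degree three in $x$, in a dimension depending on $F$.*

**Example 1.** Apply Theorem 1 with $F(N)$ a tower of $N$ twos. The systems $f_{2^{-N}}$ have a fixed degree, a fixed domain and coefficients of $O(N)$ bits. All satisfy the hypotheses of both main theorems of [3], but only with weights that oscillate at least $F(N)$ times. Yet the constant $2$-weight $m$ of part 1 gives all of them the sum-separable Lyapunov function $\sum_im_ix_i^2$. ∎

**Corollary 1.** *Fix $p\in[1,\infty]$. There is a monotone family of contractive systems in dimension seven for which the following hold.*

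1. *No algorithm decides from $N$ whether $f_{2^{-N}}$ has a $p$-weight, or whether it has a strict one.*
2. *No computable function of $N$ bounds the least degree of a polynomial $p$-weight in all cases where one exists.*

*The same holds for a cubic family in some fixed dimension. In particular, the hypotheses of Theorems 1 and 2 of [3] are undecidable.*

*Proof.* Take a machine with an undecidable halting problem, and let $F(N)$ be its running time on input $N$. Apply Theorem 1 if $p\in\{1,\infty\}$ and Theorem 2 otherwise. If the machine halts there is a strict weight, and otherwise there is no weight. A computable bound on the degree would bound the running time, and so would decide halting. ∎

## 5 Mean value inequalities and register machines

This section involves no dynamics. A *rule* is a triple $(s;s',s'')$ of affine functions of $(t,a)$ with rational coefficients. Given a finite nonempty list of rules and a value $a\in[0,1]$, let $\mathcal R_a\subset\mathbb R^3$ be the set of their values for $t\in[0,1]$. It is a finite union of segments. We call $s$ the *head* of a triple and $s',s''$ its *children*. Let $I$ be any compact interval containing all heads and children.

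**Definition 3.** A *solution* of $\mathcal R_a$ is a triple of continuous functions $h_1,h_2,h_3:I\to\mathbb R$ such that
$$2h_j(s)>h_{j'}(s')+h_{j''}(s'')\tag{5}$$
for all $(s;s',s'')\in\mathcal R_a$ and all permutations $(j,j',j'')$ of $(1,2,3)$. A nonempty compact set $E$ is *self-sustaining* if every point of $E$ is the head of a triple of $\mathcal R_a$ whose children both lie in $E$.

**Proposition 1.** *If there is a self-sustaining set, then $\mathcal R_a$ has no solution. Otherwise it has a solution $(h,h,h)$ with $h$ a polynomial.*

*Proof.* If $E$ is self-sustaining, then (5) fails at a pair $(j,s)$ minimizing $h_j(s)$ over $\{1,2,3\}\times E$.

Suppose there is no such set. On $I$, define $g_0=0$ and
$$g_{\nu+1}(s)=\min_{(r;r',r'')\in\mathcal R_a}\Big(|s-r|+\tfrac12g_\nu(r')+\tfrac12g_\nu(r'')\Big).$$
By induction, these functions are $1$-Lipschitz and satisfy $0\le g_\nu\le g_{\nu+1}$. Their zero sets $E_\nu$ are compact and nested. Moreover, $s\in E_{\nu+1}$ exactly when $s$ heads a triple with both children in $E_\nu$.

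If every $E_\nu$ were nonempty, then $E=\bigcap_\nu E_\nu$ would be nonempty. For $s\in E$, the sets $\{(s',s'')\in E_\nu^2:(s;s',s'')\in\mathcal R_a\}$ would be nonempty, compact and nested, so $E$ would be self-sustaining. Hence $g_T>0$ on $I$ for some $T$.

Put $h=-\sum_{\nu<T}g_\nu$. Every triple satisfies $g_\nu(s')+g_\nu(s'')\ge2g_{\nu+1}(s)$, so
$$2h(s)-h(s')-h(s'')\ge2\sum_{\nu<T}\big(g_{\nu+1}(s)-g_\nu(s)\big)\ge2\min_Ig_T>0.$$
Any sufficiently close polynomial approximation of $h$ is the required function. ∎

We next make the rules follow a computation. The coding of registers by prime powers is Minsky's [13]. Simulations of counter machines in one real variable appear in [8].

**Proposition 2.** *For every partial computable $F$ there is a list of rules with the following properties at $a=2^{-N}$.*

1. *If $F(N)$ is defined, there is no self-sustaining set.*
2. *If $\mathcal R_a$ has a solution, then $F(N)$ is defined and $\operatorname{osc}(h_j)\ge F(N)$ for each $j$.*

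*Proof.* Take a machine computing $F$. Instead of halting, let it increment register 1 twice and then enter the state $q_*$ of the routine
$$q_*:\ \mathrm{dec}(2,q_\infty,q_{**}),\qquad q_{**}:\ \mathrm{dec}(1,q_*,q_{\rm halt}),\qquad q_\infty:\ \mathrm{inc}(2,q_\infty).$$
If register 2 is empty, this routine counts register 1 down and halts. Otherwise it runs forever. The new machine still halts on input $N$ exactly when $F(N)$ is defined.

Let $\pi_1=2,\pi_2=3,\dots,\pi_k$ be the first $k$ primes. Let $Q_0$ be the set of numbers $\prod_l\pi_l^{-c_l}$ with integers $c_l\ge0$. For $1\le i\le k$, let $Q_i\subset Q_0$ consist of those with $c_i=0$.

The *labels* are the states and $k+1$ further symbols $\tau_0,\dots,\tau_k$. Identify the labels with distinct integers, and write $\langle\ell,t\rangle=2\ell+t$ for $t\in[0,1]$. Different labels then occupy disjoint intervals. We identify the configuration with state $q$ and contents $c$ with the number $\langle q,\prod_l\pi_l^{-c_l}\rangle$. Put $o=\langle q_0,a\rangle$, which for $a=2^{-N}$ is the initial configuration.

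The rules are as follows.

| | Rule | Included for |
|---|---|---|
| R1 | $(\langle q,t\rangle;\ \langle q',t/\pi_i\rangle,\ o)$ | $q:\mathrm{inc}(i,q')$ |
| R2 | $(\langle q,t/\pi_i\rangle;\ \langle q',t\rangle,\ \langle\tau_0,t\rangle)$ | $q:\mathrm{dec}(i,q',q'')$ |
| R3 | $(\langle q,t\rangle;\ \langle q'',t\rangle,\ \langle\tau_i,t\rangle)$ | $q:\mathrm{dec}(i,q',q'')$ |
| R4 | $(\langle\tau_i,t/\pi_l\rangle;\ \langle\tau_i,t\rangle,\ o)$ | $0\le i\le k$, $1\le l\le k$, $l\ne i$ |
| R5 | $(\langle\tau_i,1\rangle;\ o,\ o)$ | $0\le i\le k$ |

In R2 and R3, the first child takes a branch of the instruction, and the second child checks that this branch is the correct one.

*Part 1.* Suppose $E$ is self-sustaining. Every triple has either $o$ or a point labelled $\tau_i$ as a child, and every triple headed by such a point has $o$ as a child. Hence $o\in E$.

If $\langle\tau_i,t\rangle\in E$ and $t>0$, then $t\in Q_i$. To see this, follow first children within $E$. Each use of R4 multiplies $t$ by some $\pi_l$ with $l\ne i$ and keeps it at most $1$. After finitely many steps R5 must therefore be used, at the value $1$.

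Now let a configuration $\langle q,t\rangle$ lie in $E$. It heads a triple, so $q$ is not the halting state. If its triple comes from R2, then $\pi_it\in Q_0$, so register $i$ is positive. If it comes from R3, then $t\in Q_i$, so register $i$ is empty. In these cases, and for R1, the first child is the next configuration of the machine. Thus the run from $o$ stays in $E$ and never halts, so $F(N)$ is undefined.

*Part 2.* Subtract a common constant from the $h_j$ so that $\min_jh_j(o)=0$. By R5, and then by induction with R4,
$$h_j(\langle\tau_i,t\rangle)>0\qquad\text{for all }i,\ j\text{ and }t\in Q_i.$$
A configuration $C$ with successor $C^+$ heads a triple $(C;C^+,s'')$ in which $s''$ is $o$ or one of these points. Hence (5) gives
$$h_{j'}(C^+)<2h_j(C)\qquad\text{whenever }j'\ne j.\tag{6}$$

If $h_j(C)\le0$ for some $j$, then by (6) the minimum of the three functions is negative at $C^+$, and it at least doubles in magnitude at each later step. The functions are bounded, so the run from $C$ is finite. We draw two conclusions.

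- All three functions are positive at every configuration whose run is infinite. In particular the run from $o$ is finite, so $F(N)$ is defined.
- Along the run from $o$, (6) makes at least two of the functions negative after one step, and all three negative from the second step on.

The run from $o$ visits $\langle q_*,2^{-i}\rangle$ for every $0\le i\le F(N)+2$, in each case after at least two steps. So $h_j<0$ at these points. The run from $\langle q_*,2^{-i}/3\rangle$ is infinite, so $h_j>0$ there. Since
$$2^{-i-2}<2^{-i}/3<2^{-i-1},$$
the function $h_j$ changes sign at least twice for each $i=0,\dots,F(N)$. ∎

## 6 Monotone systems built from rules

Fix a list of rules. We construct systems in which three coordinates are nonexpansive for the unweighted norms and fail to contract only at points that represent triples of $\mathcal R_a$. At these points the conditions on the weights reduce to (5).

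Index the pairs consisting of a rule and a permutation $(j,j',j'')$ by $r=1,\dots,P$. Let $\Gamma_r(t)\in\mathbb R^3$ have the entries $s,s',s''$ of the rule in positions $j,j',j''$. Put $j(r)=j$ and $\beta_r=\mathbf 1-3e_{j(r)}$. Then (5) reads
$$\sum_{i=1}^3(\beta_r)_i\,h_i(z_i)<0\qquad\text{for all $r$ and all }z\in\Gamma_r([0,1]).\tag{7}$$

An auxiliary variable $u$ will select $r$ and $t$. All polynomials below have rational coefficients. We suppress the dependence of $\Gamma_r$ and $\gamma$ on $a$.

**Lemma 2.** *There are a rational box $U\ni0$, disjoint sets $Z_1,\dots,Z_P\subset U\setminus\{0\}$, and polynomial maps $\gamma,\beta:U\to\mathbb R^3$ vanishing at $u=0$, such that:*

1. *$\gamma(Z_r)=\Gamma_r([0,1])$, and on $Z_r$ we have $\beta=\beta_r$ and $\mathbf 1^Tu=0$;*
2. *for each $S\subseteq\{1,\dots,P\}$, some polynomial $D_S$ is nonnegative on $U$ and has zero set $\bigcup_{r\in S}Z_r$ in $U$.*

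*One can arrange either that $U\subset\mathbb R^3$, or that $\gamma,\beta$ are linear and every $D_S$ is quadratic in $u$.*

*Proof.* For the first version, take
$$U=[0,1]\times[0,P]\times[-P-1,0],\qquad Z_r=\{(t,r,-t-r):t\in[0,1]\}.$$
Let $\ell_0,\dots,\ell_P$ be the Lagrange basis polynomials for the nodes $0,\dots,P$, and set
$$\gamma=\sum_{r=1}^P\ell_r(u_2)\Gamma_r(u_1),\qquad\beta=\sum_{r=1}^P\ell_r(u_2)\beta_r,\qquad D_S=(\mathbf 1^Tu)^2+\prod_{r\in S}(u_2-r)^2.$$

For the second version, take $u=(\lambda,\lambda',v)\in[0,1]^P\times[0,1]^P\times[-1,0]$ and write $n_r=\lambda_r+\lambda_r'$. Let $Z_r$ be the set where $v=-1$, $n_r=1$ and all other $n_{r'}$ vanish. Set
$$\gamma=\sum_r\big(\lambda_r\Gamma_r(0)+\lambda'_r\Gamma_r(1)\big),\qquad\beta=\sum_rn_r\beta_r,$$
$$D_S=(\mathbf 1^Tu)^2+(1+v)+\sum_{r<r'}n_rn_{r'}+\sum_{r\notin S}n_r.$$
On $Z_r$ we have $\gamma=\Gamma_r(\lambda_r')$, because $\Gamma_r$ is affine. In both versions every term of $D_S$ is nonnegative on $U$, and setting all terms to zero gives the stated zero set. ∎

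The state is $x=(u,z,w)$ in the box $\mathcal X=U\times[-L,L]^3\times[-L,L]$. With the abbreviations $y=z-\gamma(u)$ and $\sigma=\mathbf 1^Ty$, the system is
$$\begin{aligned}
\dot u&=-u,\\
\dot z&=K(\sigma\mathbf 1-3y)-|y|^2y-\sigma^3\mathbf 1-\Delta(u)y+b(u)+M(\mathbf 1^Tu)\mathbf 1,\\
\dot w&=\mathbf 1^Tz-3w.
\end{aligned}\tag{8}$$
Let $S_j=\{r:j(r)=j\}$. We use two choices of $\Delta$ and $b$.

- **Type A:** $\Delta=\operatorname{diag}(D_{S_1},D_{S_2},D_{S_3})$ and $b=0$.
- **Type B:** $\Delta=D_{\{1,\dots,P\}}I$ and $b=\beta$.

The first version of Lemma 2 gives dimension seven, and the second gives a cubic vector field. The Jacobian is
$$J=\begin{bmatrix}-I&0&0\\B&A&0\\0&\mathbf 1^T&-3\end{bmatrix},\qquad A=K(\mathbf 1\mathbf 1^T-3I)-|y|^2I-2yy^T-3\sigma^2\mathbf 1\mathbf 1^T-\Delta,\tag{9}$$
where the $i$th column of $B$ is
$$-A\,\partial_{u_i}\gamma-(\partial_{u_i}\Delta)y+\partial_{u_i}b+M\mathbf 1.\tag{10}$$

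**Proposition 3.** *For either type, there are positive integers $K,L,M$ for which (8) is a monotone family and $\gamma(U)\subseteq[-L,L]^3$. Moreover, all entries of $B$ and all off-diagonal entries of $A$ are positive on $\mathcal X$.*

*Proof.* All estimates are uniform in $u\in U$ and $a\in[0,1]$, with constants independent of $L$.

Take $L\ge1$ larger than every $|\gamma_i(u)|$. On $\mathcal X$ we then have $|y_i|\le2L$ and $|\sigma|\le6L$. The off-diagonal entries of $A$ are therefore at least $K-116L^2$. Put $K=120L^2$. The entries of the first three terms of (10) are now bounded by $CL^2$ for some integer $C$. Put $M=(C+1)L^2$. Then $B$ is positive and $J$ is Metzler.

At $z=\pm L\mathbf 1$, the vector $\sigma\mathbf 1-3y=3\gamma-(\mathbf 1^T\gamma)\mathbf 1$ is bounded independently of $L$. Hence
$$\dot z_i=\mp30L^3+O(L^2)$$
at these points. Fix $L$ so large that the first term determines the sign. Since $\dot z_i$ increases with the other coordinates of $z$, it is negative on the whole face $z_i=L$ and positive on the face $z_i=-L$. On the faces for $u$ and $w$, the field points inward or is tangent. Thus $\mathcal X$ is forward invariant. Finally, the origin is an equilibrium because $\gamma(0)=b(0)=0$. ∎

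We fix these constants from now on. The matrix $A$ is symmetric, and $A\mathbf 1=-d$, where
$$d_j=|y|^2+2\sigma y_j+9\sigma^2+\Delta_{jj}\ \ge\ \tfrac89|y|^2+\Delta_{jj}.\tag{11}$$
So $d_j\ge0$, with equality exactly when $y=0$ and $\Delta_{jj}=0$. For $1<p<\infty$ and $\delta\in\mathbb R^3$, symmetry gives
$$\Psi(x,\delta):=\sum_i\varphi(\delta_i)(A\delta)_i=-\sum_{i<j}A_{ij}\big(\varphi(\delta_i)-\varphi(\delta_j)\big)(\delta_i-\delta_j)-\sum_id_i|\delta_i|^p.\tag{12}$$
Thus $\Psi\le0$. For $\delta\ne0$, equality holds exactly when $\delta$ is a multiple of $\mathbf 1$ and $d=0$.

Call $x$ *critical of index $r$* if $u\in Z_r$ and $y=0$. At such a point,
$$\dot z=b(u),\qquad A=K(\mathbf 1\mathbf 1^T-3I)-\Delta(u).\tag{13}$$
As $x$ ranges over the critical points of index $r$, the vector $z$ ranges over $\Gamma_r([0,1])$.

We write a weight as $(m_u,m_1,m_2,m_3,m_w)$, where $m_1,m_2,m_3$ belong to $z$. By the *reduced condition* we mean the strict form of (2), (3) or (4), with $A$ in place of $J$ and $m_z=(m_1,m_2,m_3)^T$ in place of $m$. The next lemma is the usual scaling argument for cascades.

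**Lemma 3.** *If $m_z>0$ satisfies the reduced condition on $\mathcal X$, then there are positive constant weights $m_u,m_w$ for which the full condition holds strictly. This remains true if $m_z$ also depends on $u$, with $\dot m_z$ computed along (8). If one $m_z$ works for all $a\in[0,1]$, the constants can be chosen independently of $a$.*

*Proof.* For $p=1$, the $z$-columns of (2) gain the term $m_w$, which we take small. The $w$-column is $-3m_w$. The $u$-columns are $m_z^TB-m_u^T$, which is negative for large $m_u$.

For $p=\infty$, the $z$-rows of (3) gain $Bm_u$, so we take $m_u$ small. The $u$-rows are $-m_u$. The $w$-row is $\mathbf 1^Tm_z-3m_w$, which is negative for large $m_w$.

For $1<p<\infty$, first restrict $(\delta_u,\delta_z)$ to the unit sphere. Apply Lemma 1 with $\Phi_0=-p\sum_i|\delta_{u_i}|^p$ and with $\Phi_1$ the sum of the $z$-terms of (4). For $m_u=\epsilon^{-1}\mathbf 1$, the sum of the $u$- and $z$-terms is then negative whenever $(\delta_u,\delta_z)\ne0$. Now apply Lemma 1 on the full unit sphere, with this sum as $\Phi_0$ and with $\Phi_1=p\,\varphi(\delta_w)(\mathbf 1^T\delta_z-3\delta_w)$. This yields $m_w$.

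For uniformity in $a$, include $a\in[0,1]$ in the compact sets. ∎

## 7 Proof of the main results

Throughout this section, solutions of $\mathcal R_a$ are taken on the interval $[-L,L]$.

**Proposition 4.** *For the family of type A:*

1. *For each $p\in(1,\infty)$, one constant vector is a strict $p$-weight for all $a$.*
2. *If $m$ is a $1$-weight or an $\infty$-weight of $f_a$, then $(m_1,m_2,m_3)$ is a solution of $\mathcal R_a$.*
3. *If $\mathcal R_a$ has a polynomial solution $(h,h,h)$, then $f_a$ has a strict polynomial $1$-weight and a strict polynomial $\infty$-weight.*

*Proof.* By (11), $d_j=0$ exactly at the critical points whose index $r$ lies in $S_j$. By (13), at such a point $\dot z=0$, and the $j$th column and the $j$th row of $A$ both equal $K\beta_r$.

*Part 1.* The sets $Z_r$ are disjoint, so $d$ never vanishes. By (12), $m_z=\mathbf 1$ satisfies the reduced condition. Apply Lemma 3.

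*Part 2.* At a critical point of index $r$, with $j=j(r)$, the $z_j$-column of (2) and the $z_j$-row of (3) are, respectively,
$$K\beta_r^Tm_z+m_w\le0,\qquad K\beta_r^Tm_z+(Bm_u)_j\le0.$$
In each case the second term is positive. Hence $\beta_r^Tm_z<0$, which is (7).

*Part 3.* Put $m_j=1+\epsilon h(z_j)$. The $j$th expression in the reduced condition is
$$-d_j+\epsilon\Big(\sum_iA_{ij}h(z_i)\pm h'(z_j)\dot z_j\Big),$$
with the plus sign for $p=1$ and the minus sign for $p=\infty$. Where $d_j=0$, the bracket equals $K\sum_i(\beta_r)_ih(z_i)$, which is negative by (7). By Lemma 1, for small $\epsilon$ the reduced condition holds, and also $m_z>0$. Apply Lemma 3. ∎

For type B, the inequality (7) comes from the velocity $\dot z$ instead of the Jacobian, so it constrains the derivatives of the weights.

**Proposition 5.** *For the family of type B:*

1. *All $f_a$ are contractive with respect to one diagonal $G(x)$ with polynomial entries of degree at most two.*
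2. *If $m$ is a $p$-weight of $f_a$, then $(m_1',m_2',m_3')$ is a solution of $\mathcal R_a$ when $p<\infty$, and its negative is a solution when $p=\infty$.*
3. *If $\mathcal R_a$ has a polynomial solution $(h,h,h)$, then $f_a$ has a strict polynomial $p$-weight for each $p\in(1,\infty)$.*

*Proof.* Now $d=0$ exactly at the critical points. At a critical point of index $r$ we have $A\mathbf 1=0$, $\mathbf 1^TA=0$ and $\dot z=\beta_r$.

*Part 1.* Take $p=2$ and $m_z=(1+|u|^2)\mathbf 1$. The expression in the reduced condition is
$$-2|u|^2|\delta|^2+2(1+|u|^2)\Psi(x,\delta).$$
For $\delta\neq0$, the first term is negative if $u\ne0$. The second is negative if $u=0$, because $0$ lies in no $Z_r$. Complete $m_z$ by Lemma 3 and put $G=\operatorname{diag}(m)$.

*Part 2.* Fix a critical point of index $r$, and put $W=\sum_i(\beta_r)_im_i'(z_i)$.

For $p=1$, summing the three $z$-columns of (2) gives $W+3m_w\le0$. Hence $W<0$.

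For $p=\infty$, summing the three $z$-rows of (3) gives $-W+\mathbf 1^TBm_u\le0$. Hence $-W<0$.

For $1<p<\infty$, insert $(\delta_u,\delta_z,\delta_w)=(\eta e_1,\mathbf 1,0)$ in (4), with $\eta>0$. This gives
$$W+p\,\eta\,m_z^TBe_1+O(\eta^p)\le0.$$
Since $m_z^TBe_1>0$ and $p>1$, a small $\eta$ shows that $W<0$. In all three cases we obtain (7).

*Part 3.* Let $H$ be a polynomial with $H'=h$, and put $m_j=1+\epsilon H(z_j)$. The expression in the reduced condition is
$$p\Psi(x,\delta)+\epsilon\sum_i\Big(h(z_i)\dot z_i|\delta_i|^p+pH(z_i)\varphi(\delta_i)(A\delta)_i\Big).$$
Let $|\delta|=1$. Where $\Psi=0$, the point $x$ is critical and $\delta$ is a multiple of $\mathbf 1$. There $A\delta=0$, and the sum equals $|\delta_1|^p\sum_i(\beta_r)_ih(z_i)$, which is negative by (7). Apply Lemmas 1 and 3. ∎

**Proof of Theorem 1.** Take the rules of Proposition 2 and the associated family of type A, using either version of Lemma 2. Part 1 is Proposition 4(1).

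If $F(N)$ is defined, Propositions 2(1) and 1 give a polynomial solution, and Proposition 4(3) gives strict polynomial weights. Conversely, any $1$-weight or $\infty$-weight gives a solution by Proposition 4(2). Proposition 2(2) then shows that $F(N)$ is defined and that $\operatorname{osc}(m_j)\ge F(N)$ for the three weights of $z$. ∎

**Proof of Theorem 2.** Argue in the same way with the family of type B, using Proposition 5 in place of Proposition 4. ∎

A very short list of rules already rules out any semialgebraic criterion.

**Example 2.** Take the two rules $(t/3;\,t,\,a)$ and $((t+2)/3;\,t,\,a)$, and let $\mathcal C$ be the middle-thirds Cantor set. A self-sustaining set $E$ lies in $[0,1]$, contains $a$, and satisfies $E\subseteq\frac13E\cup\frac13(E+2)$. Hence $a\in E\subseteq\mathcal C$. Conversely, if $a\in\mathcal C$, then $\mathcal C$ is self-sustaining. By Propositions 1 and 4, the seven-dimensional system of type A satisfies the hypothesis of [3, Theorem 1] exactly when $a\notin\mathcal C$. ∎

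## 8 Consequences for the sum-of-squares algorithm

The program in [3, Section 8] fixes $\epsilon>0$ and seeks polynomials $m_i(x_i)$. It requires SOS certificates that $m_i\ge\epsilon$ and that (2) holds on the box, together with $m^TJ\le-\epsilon\mathbf 1^T$ at the equilibrium. The certificates have the form
$$s_0+\sum_is_i\cdot(x_i-\underline x_i)(\overline x_i-x_i),\qquad s_0,s_i\text{ sums of squares},$$
where $\mathcal X_i=[\underline x_i,\overline x_i]$. By Putinar's theorem [15], every polynomial that is positive on a box has such a representation.

**Corollary 2.** *For the systems $f_{2^{-N}}$ of Theorem 1, this program is feasible for some choice of degrees if and only if $F(N)$ is defined. It is infeasible whenever all weights have degree below $F(N)$, whatever the degrees of the multipliers.*

*Proof.* A feasible point is a $1$-weight. Conversely, a large multiple of a strict polynomial $1$-weight satisfies all the inequalities strictly. Putinar's theorem, applied on each $\mathcal X_i$ and on $\mathcal X$, supplies the certificates. ∎

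The degree of the weights can be bounded once the quality of the separable metric is prescribed. The proof uses inf-convolution, a standard regularization [9], with a logarithmic penalty.

**Proposition 6.** *Let (1) be monotone on a forward invariant box, with $f$ twice continuously differentiable. Suppose a $1$-weight satisfies $1\le m_i\le\kappa$ and $m^TJ+\dot m^T\le-c\,m^T$, where $0<c\le1$. Then there is a strict polynomial $1$-weight of degree at most $Cc^{-2}\kappa^{C/c}$. The constant $C$ depends only on $\mathcal X$ and on bounds for the first two derivatives of $f$.*

*Proof.* Choose $C_0\ge1$ so that $|f_j(x)-f_j(x')|$ and $\sum_i|J_{ij}(x)-J_{ij}(x')|$ are at most $C_0|x_j-x_j'|$ whenever $x,x'$ differ only in coordinate $j$. Put
$$\eta=\frac c{8C_0},\qquad\rho=\frac{c\,\kappa^{-1-1/(2\eta)}}{4C_0},\qquad\mu(t)=\Big(1+\frac{t^2}{\rho^2}\Big)^\eta,\qquad g_j(s)=\min_{r\in\mathcal X_j}m_j(r)\mu(s-r).$$
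Then $1\le g_j\le m_j$. We have $|\mu'/\mu|\le\eta/\rho$ and $|t\mu'(t)/\mu(t)|\le2\eta$. The first bound makes $g_j$ Lipschitz with constant $\Lambda=\kappa^{2+1/(2\eta)}$. A minimizer $r$ satisfies $\mu(s-r)\le\kappa$, so $|s-r|\le c/(4C_0\kappa)$.

Let $x\in\mathcal X$ be such that $s=x_j$ is an interior point of $\mathcal X_j$ at which $g_j$ is differentiable. Let $r$ be a minimizer, put $\bar\mu=\mu(s-r)\ge1$, and let $x'$ be $x$ with its $j$th coordinate replaced by $r$. Then $g_j'(s)=m_j(r)\mu'(s-r)$.

By minimality of $r$, the number $\bar\mu m_j'(r)-g_j'(s)$ is zero if $r$ is interior, nonnegative at the left endpoint and nonpositive at the right endpoint. By forward invariance, its product with $f_j(x')$ is nonnegative. Also $g_j(s)=\bar\mu m_j(r)$, and $g_i(x_i)\le\bar\mu m_i(x_i)$ for $i\ne j$. Since $J$ is Metzler, the hypothesis at $x'$ gives
$$\sum_ig_i(x_i)J_{ij}(x')+g_j'(s)f_j(x')\le-c\,g_j(s).$$
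Replacing $x'$ by $x$ changes the left side by at most $C_0\kappa|s-r|+2C_0\eta\,g_j(s)\le\frac c4+\frac c4g_j(s)$. Therefore
$$\sum_ig_i(x_i)J_{ij}(x)+g_j'(x_j)f_j(x)\le-c/2\tag{14}$$
for almost every $x_j$ and all values of the other coordinates.

Let $\hat g_j\ge1$ be the Bernstein polynomial of $g_j$ of degree $\nu$ [10]. Then $|\hat g_j-g_j|=O(\Lambda\nu^{-1/2})$. After rescaling $\mathcal X_j$ to $[0,1]$,
$$\hat g_j'(s)=\mathbb E\,g_j'\big((Y+V)/\nu\big),$$
where $Y$ is binomial with parameters $(\nu-1,s)$ and $V$ is independent and uniform on $[0,1]$. The random argument is at mean distance $O(\nu^{-1/2})$ from $s$.

Average (14) with $x_j$ replaced by this random argument. Using $|g_j'|\le\Lambda$ and $g_i\le\kappa\le\Lambda$, we obtain
$$\sum_i\hat g_i(x_i)J_{ij}(x)+\hat g_j'(x_j)f_j(x)\le-c/2+O(\Lambda\nu^{-1/2})\qquad\text{on }\mathcal X.$$
The right side is negative for some $\nu=O(\Lambda^2c^{-2})$, and $\Lambda^2=\kappa^{4+8C_0/c}$. ∎

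## 9 Discussion

### 9.1 The problem of Manchester and Slotine

Problem 3 of [12] asks what additional conditions, if any, give a contractive monotone system a separable metric. Theorem 2 shows that additional conditions are needed. Corollary 1 shows that no necessary and sufficient condition can be checked by an algorithm, even for polynomial systems with seven scalar nodes. Sufficient conditions and non-effective characterizations are not excluded.

The obstruction lies in requiring the $i$th weight to depend on $x_i$ alone. For $p\in\{1,2,\infty\}$, the existence of constant weights is decidable by quantifier elimination. If the weights may depend on the whole state, as in [6], then every system of Theorem 2 has quadratic ones for $p=2$.

### 9.2 Scope of the lower bounds

The results concern exact feasibility. They do not show hardness under a promise on the rate and conditioning of the separable metric, and for $p=1$ Proposition 6 bounds the degree of the weights under such a promise. They also do not show that separable Lyapunov functions are hard to find, since the systems of Theorem 1 have diagonal quadratic ones. We do not claim that dimension seven or degree three is minimal. Our systems are cascades, and the strongly connected case is not treated.

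## 10 Conclusions

The inequalities that define separable contraction metrics are convex and involve only functions of one variable, but they can encode any computation. For every $\ell_p$ norm, their feasibility is undecidable for contractive polynomial monotone systems on a box, and the degree of a polynomial solution has no computable bound. The SOS search of [3] eventually succeeds whenever a strict weight exists, but no rule based on the system alone can always say when to abandon it.
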